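\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\MGM}{\mathrm{MGM}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Multigrid methods for Toeplitz linear systems with level-dependent size reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which size reductions are needed by a Galerkin multigrid method,
with banded scalar projectors and Richardson smoothing, when the generating
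function has several zeros. We consider $d$-level Toeplitz and circulant
matrices whose nonnegative symbol has at most $r$ zeros, in arbitrary position,
and satisfies an isotropic growth condition of finite order. At each level the
reduction factor is chosen from a finite set $\cG$. We prove that $\cG$ suffices
for all such symbols if and only if no set of at most $r-1$ primes contains a
divisor of every element of $\cG$. Thus the $r$-th prime is the exact bound for
the largest factor required. In the positive case we construct projectors for
which the V-cycle converges at a rate independent of the size, of the number of
levels and of the position of the zeros. Toeplitz matrices may have any size,
while circulant sizes must be divisible by the reductions. For $d=1$ every
nonnegative trigonometric polynomial is covered, with a bound on the rate that
depends only on its degree. The factors must be adapted to the symbol: with a
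fixed factor, two zeros can destroy the optimality of every cycle, even if they
never become mirror points.
\end{abstract}
\noindent{\bf AMS SC:} 65N55, 65F10, 15B05.

\section{Introduction}

Multigrid methods for Toeplitz and circulant systems are designed by looking at
the symbol $f$ of the coefficient matrix. The ill-conditioned subspace consists
of the frequencies near the zeros of $f$, and the projector has to carry these
frequencies to the coarse grid. This approach began with \cite{FS}. Two-grid
optimality was studied in \cite{S02,ST}, and V-cycle optimality was proved for
matrix algebras in \cite{ADS,AD}. Here a method is called optimal if its
convergence rate is independent of the size and one iteration costs as much as a
bounded number of matrix-vector products.

When the size is halved, the frequencies $x$ and $x+\pi$ cannot be distinguished
on the coarse grid, and the analysis breaks down if $f$ vanishes at two such
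``mirror points''. Remedies for symbols with several zeros were suggested in
\cite{CCS,HS}. Donatelli, Serra-Capizzano and Sesana \cite{DSS} proposed to
divide the size by an integer $g\ge2$. They proved two-grid optimality for
unilevel circulant matrices with a polynomial symbol, under conditions which
exclude zeros at $g$-mirror points. From this they argued that cycles with
$1<\theta<g$ recursive calls are optimal, and they treated Toeplitz matrices
experimentally. Charina, Donatelli, Romani and Turati \cite{CDRT1} then gave
V-cycle conditions for general $g$, for circulant matrices whose symbol has a
unique zero; see \cite{CDRT2} for anisotropic reductions. A unique zero is also
assumed in the block theory of \cite{BDFF}. Further V-cycle results are in
\cite{CDS}, for tridiagonal Toeplitz structures, and in \cite{NN}, where the
passage from two grids to many is examined in general.

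Several zeros cause a difficulty which is invisible on two grids. At each level
the zeros are multiplied by $g$. Hence two of them may come arbitrarily close to
being mirror points on the coarser grids, and in fact this is the typical
behavior. So it is not clear which reductions should be used, how large they must
be, or whether an optimal V-cycle with scalar coarse symbols exists at all.

In this paper we let the reduction $g_l$ depend on the level $l$, and we answer
these questions for symbols with at most $r$ zeros which satisfy the growth
condition of Definition~\ref{def:class}. This class contains all univariate
nonnegative trigonometric polynomials and, in any dimension, symbols with
isotropic zeros of different and fractional orders. Our main result,
Theorem~\ref{th:main}, shows that the $g_l$ can be taken among the first $r$
primes, with banded projectors, so that the V-cycle converges uniformly. It
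extends the optimality theorem of \cite{DSS} from circulant to multilevel
Toeplitz matrices, and from $\theta>1$ to $\theta\ge1$. It needs no hypothesis on
mirror points. Moreover the rate is uniform over the class of symbols, so it does
not deteriorate when zeros approach each other or approach mirror points.
Corollary~\ref{cor:sharp} shows that the $r$-th prime cannot be lowered; together
the two results characterize the finite sets of reductions that suffice. The
corollary also shows that, with two zeros, the two-grid conditions of \cite{DSS}
at every level do not imply the optimality of the W-cycle.

The positive result concerns suitably designed projectors, and not every
projector allowed in \cite{DSS}. Their bandwidth is bounded, but in the general
construction the bound is large. For $d=1$ and zeros of even order we also give
explicit projectors of small bandwidth, with constants depending on the symbol.
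Anisotropic zeros and curves of zeros are not covered.

Several tools are classical. We use the subspace correction technique of
\cite{BPWX,Xu}, a splitting in the form of the Laplacian pyramid \cite{BA}, decay
estimates for products of symbols as in wavelet theory \cite{Dau}, a discrete
Hardy inequality, and the structure preserving cutting of \cite{ADS}. To our
knowledge, the selection of the reductions and the projector construction that is
uniform in the zeros are new.

Section~\ref{sec:mat} introduces the matrices and the class of symbols.
Section~\ref{sec:mgm} describes the iteration and gives a convergence criterion.
The reductions and the projectors are constructed in Section~\ref{sec:proj}.
Section~\ref{sec:proof} contains the convergence proof and the matching negative
results. Examples follow in Section~\ref{sec:ex} and conclusions in
Section~\ref{sec:final}.

\section{Circulant and Toeplitz matrices and their symbols}\label{sec:mat}

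Let $Q=\mathbb{R}^d/2\pi\ZZ^d$, and let $|x|\le\pi$ be the distance of $x\in Q$
from $0$ in the maximum norm. Integrals over $Q$ are normalized to have total
mass one, and $\|f\|_\infty=\sup_Q|f|$. The degree of a trigonometric polynomial
is its largest partial degree. By Bernstein's inequality, the partial derivatives
of a polynomial $p$ of degree $q$ are bounded by $q\|p\|_\infty$. We set
\[
 \sigma(x)=\frac1d\sum_{i=1}^d\sin^2\frac{x_i}{2}\in[0,1],\qquad
 \frac{|x|^2}{d\pi^2}\le\sigma(x)\le\frac{|x|^2}{4}.
\]

For $v\in\ell^2(\ZZ^d)$ let $\hat v(x)=\sum_\mu v(\mu)e^{\ii\mu\cdot x}$. Let
$f\geq0$ be bounded, with Fourier coefficients $a_\mu$, and let
$\Lambda\subset\ZZ^d$ be a box with sides $n=(n_1,\dots,n_d)$. The $d$-level
Toeplitz matrix generated by $f$ is
$T_\Lambda(f)=[a_{\mu-\mu'}]_{\mu,\mu'\in\Lambda}$. Vectors on $\Lambda$ are
extended by zero. The circulant matrix $C_n(f)$ acts on $n$-periodic vectors, for
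which $\hat v$ is the sum over one period. It multiplies $\hat v$ by $f$ at the
points of the grid $\prod_i(2\pi/n_i)\ZZ\subset Q$. For either matrix $A$,
\[
 \|v\|_A^2:=v^HAv=\int f|\hat v|^2 ,
\]
where \emph{in the circulant case the integral denotes the average over the
grid}. If $A$ is singular we work modulo its kernel, so no rank correction is
needed. For an integer $G\ge1$ we call $\{x:Gx=y\}$ a fibre, and we have
\begin{equation}\label{eq:fibre}
 \int h(x)\,dx=\int G^{-d}\sum_{Gx=y}h(x)\,dy .
\end{equation}
In the circulant case this holds if $G$ divides every $n_i$, with $y$ on the grid
of size $n/G$.

\begin{definition}\label{def:class}
Let $r\ge1$, $m\ge0$, $\kappa\ge1$. A measurable function $f:Q\to[0,\infty)$, not
identically zero, belongs to $\cF(r,m,\kappa)$ if there is a nonempty set
$X=\{x_j\}\subset Q$ of at most $r$ points such that, with $\rho(x)=\dist(x,X)$,
\begin{equation}\label{eq:class}
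 f(x)\le\kappa\Bigl(1+\frac{|x-y|}{\rho(y)}\Bigr)^m f(y),
 \qquad x\in Q,\ y\in Q\setminus X .
\end{equation}
\end{definition}

Such a function is bounded, and it is positive outside $X$. It need not vanish on
$X$. The scaling of $f$ does not affect the methods below, so we assume
$\|f\|_\infty=1$ in the proofs. Two families of symbols are of particular
interest.

First, by the triangle inequality, the function
\begin{equation}\label{eq:model}
 \prod_{j=1}^r\bigl(|x-x_j|^2+\epsilon_j^2\bigr)^{s_j},\qquad s_j,\epsilon_j\ge0,
\end{equation}
lies in $\cF(r,2\sum_js_j,1)$, whatever the $x_j$ and the $\epsilon_j$ are. If
the ratio of $f$ to \eqref{eq:model} lies between $c_1>0$ and $c_2$, then $f$ is
in the same class with $\kappa=c_2/c_1$.

Second, let $d=1$ and let $f\ge0$ be a trigonometric polynomial of degree
$c\ge1$. By the Fej\'er--Riesz theorem, $f$ is a multiple of
$\prod_{j=1}^c|e^{\ii x}-\zeta_j|^2$ with $\zeta_j\ne0$. Take $x_j=\arg\zeta_j$.
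We have $|e^{\ii y}-\zeta_j|\ge|y-x_j|/\pi$ and
$|e^{\ii x}-\zeta_j|\le|e^{\ii y}-\zeta_j|+|x-y|$. Hence
\begin{equation}\label{eq:poly}
 f\in\cF(c,2c,\pi^{2c}).
\end{equation}
If $f$ has exactly $r\ge1$ distinct zeros, it is also comparable to a function
\eqref{eq:model}. So we may take for $X$ its zero set, with $\kappa$ depending on
$f$.

\begin{lemma}\label{lem:doubling}
Let $f\in\cF(r,m,\kappa)$, $0<h\le1$ and $F(x,h)=\sup_{|x'-x|\le h}f(x')$. There
is $C=C(r,m,\kappa)$ with the following properties.
\begin{itemize}
\item[(a)] For every $x$ there is $x'$ with $|x'-x|\le h$ and
$F(x,th)\le Ct^mf(x')$ for all $t\ge1$. In particular $F(x,th)\le Ct^mF(x,h)$.
\item[(b)] If $|x-x_j|=\rho(x)>0$, then $F(x_j,h)\le C(1+h/\rho(x))^mf(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
The $r+1$ points $x+(kh/r)e_1$, $k=0,\dots,r$, have mutual distances at least
$h/r$. So one of them, $x'$, satisfies $\rho(x')\ge h/(2r)$. Now (a) is
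\eqref{eq:class} with $y=x'$, and (b) is \eqref{eq:class} with $y=x$.
\end{proof}

\section{Two-grid and multigrid methods}\label{sec:mgm}

Let $A=A_0$ be Hermitian and nonnegative definite. Given projectors
$P_0,\dots,P_{L-1}$, set $A_{l+1}=P_l^HA_lP_l$ and $J_l=P_0\cdots P_{l-1}$, with
$J_0=I$. One cycle for $A_lx=b$ is the following procedure.
\begin{center}
\begin{tabular}{l}
$\mathrm{Cycle}(l,x,b)$\\ \hline
If $l=L$, return an exact solution. Otherwise:\\
\quad 1. repeat $\nu_\pre$ times $x:=x+\omega_l(b-A_lx)$;\\
\quad 2. set $y:=0$ and repeat $\theta$ times
 $y:=\mathrm{Cycle}(l+1,y,P_l^H(b-A_lx))$;\\
\quad 3. set $x:=x+P_ly$;\\
\quad 4. repeat $\nu_\post$ times $x:=x+\omega_l(b-A_lx)$ and return $x$.
\end{tabular}
\end{center}
The two-grid method is the case $L=1$, and the V-cycle is the case $\theta=1$. We
write $\MGM$ for the iteration matrix at level $0$.

A smoothing step at level $l$ multiplies the error on the finest grid by
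$S_l=I-\omega_lJ_lJ_l^HA$. The exact solve multiplies it by $I-\Pi$, where $\Pi$
is the $A$-orthogonal projection onto the range of $J_L$. Thus $\MGM$ is a
product of such factors, in which $S_l$ occurs $\theta^l(\nu_\pre+\nu_\post)$
times. If $0<\omega_l\|A_l\|_2\le2$, all the factors are self-adjoint
contractions for the inner product $\langle u,w\rangle_A=w^HAu$.

The next criterion is a variant of the subspace correction estimates of
\cite{BPWX,Xu}. We prove it in the form that we need.

\begin{theorem}\label{th:crit}
Let $H^{-1}\le\omega_l\le H$ and $\omega_l\|A_l\|_2\le2-\omega_*$, with
$\omega_*>0$. Let $1\le\nu_\pre+\nu_\post\le\nu$ and $0<\zeta<1$. Suppose that
for every $u$ there are vectors $v_l$ and numbers $\varepsilon_l$, $0\le l<L$,
such that $u-\sum_{l<L}J_lv_l$ lies in the range of $J_L$ and
\begin{equation}\label{eq:crit}
 \sum_{l<L}\varepsilon_l^2\le H\|u\|_A^2,\qquad \|v_l\|_2\le\varepsilon_l,\qquad
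 \|J_k^HAJ_lv_l\|_2\le\zeta^{k-l}\varepsilon_l\quad(l\le k<L).
\end{equation}
Then $\|\MGM\|_A\le\varrho$ for every $\theta\ge1$, where $\varrho<1$ depends
only on $H,\zeta,\omega_*,\nu$.
\end{theorem}

\begin{proof}
Let $E_{\nu'}=(I-\Pi)S_{L-1}^{\nu'}\cdots S_0^{\nu'}$. The cycle begins with
$E_{\nu_\pre}$ and ends with the $A$-adjoint of $E_{\nu_\post}$. Since all its
factors are contractions, it suffices to bound $\|E_{\nu'}\|_A$ for
$1\le\nu'\le\nu$.

Given $w_0$, put $w_{l+1}=S_l^{\nu'}w_l$ and $u=(I-\Pi)w_L$. Define
$s_l^2=\|w_l\|_A^2-\|w_{l+1}\|_A^2$ for $l<L$, and $s_L=\|\Pi w_L\|_A$. Then
\[
 s^2:=\sum_{l\le L}s_l^2=\|w_0\|_A^2-\|u\|_A^2 .
\]
Let $b_l=J_l^HAw_l$. The first smoothing step at level $l$ lowers the squared
norm by $2\omega_l\|b_l\|_2^2-\omega_l^2b_l^HA_lb_l\ge\omega_*\omega_l\|b_l\|_2^2$.
Moreover $w_l-w_{l+1}=J_lc_l$, with
$c_l=\omega_l\sum_{k<\nu'}(I-\omega_lA_l)^kb_l$. Hence
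$\|b_l\|_2+\|c_l\|_2\le Cs_l$.

Apply the hypothesis to $u$ and put $h=\sum_{l<L}J_lv_l$. By \eqref{eq:crit},
\[
 \|h\|_A^2\le2\sum_{l\le k<L}\zeta^{k-l}\varepsilon_l\varepsilon_k\le C\|u\|_A^2 .
\]
The vector $u$ is $A$-orthogonal to the range of $J_L$, and
$u=w_l-\sum_{k=l}^{L-1}J_kc_k-\Pi w_L$ for each $l<L$. Therefore
\begin{align*}
 \|u\|_A^2=\langle u,h\rangle_A
 &=\sum_{l<L}\langle w_l,J_lv_l\rangle_A
 -\sum_{l\le k<L}\langle J_kc_k,J_lv_l\rangle_A-\langle\Pi w_L,h\rangle_A\\
 &\le C\sum_{l<L}s_l\varepsilon_l+C\sum_{l\le k<L}\zeta^{k-l}s_k\varepsilon_l
 +s_L\|h\|_A\le C_1s\|u\|_A .
\end{align*}
This gives $\|u\|_A^2\le C_1^2(1+C_1^2)^{-1}\|w_0\|_A^2$.
\end{proof}

\section{Size reductions and projector operators}\label{sec:proj}

Let $g_0,g_1,\dots$ be integers with $2\le g_l\le\bar g$, and put
$G_l=g_0\cdots g_{l-1}$, $G_0=1$. Let $p_l$ be nonzero trigonometric polynomials
of degree at most $q$. We define the projectors by
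\[
 \widehat{P_lv}(z)=g_l^{d/2}\,p_l(z)\,\hat v(g_lz).
\]
In the circulant case we require that $G_L$ divide every $n_i$. Then $P_l$ is the
projector of \cite{DSS}, up to scaling. In the Toeplitz case we start from an
arbitrary box $\Lambda_0$ and use the boxes
\[
 \Lambda_{l+1}=\{\mu\in\ZZ^d:\ g_l\mu+\{-q,\dots,q\}^d\subset\Lambda_l\}.
\]
Then $P_l$ maps vectors supported in $\Lambda_{l+1}$ to vectors supported in
$\Lambda_l$. This is the cutting of \cite{ADS,DSS}. Empty boxes are allowed, and
give a zero correction.

Put $\Phi_l(x)=\prod_{k<l}p_k(G_kx)$. From \eqref{eq:fibre} we obtain
\begin{equation}\label{eq:J}
 \widehat{J_lv}(x)=G_l^{d/2}\Phi_l(x)\hat v(G_lx),\qquad
 \widehat{J_l^HAv}(y)=G_l^{-d/2}\sum_{G_lx=y}\overline{\Phi_l(x)}f(x)\hat v(x).
\end{equation}
In the Toeplitz case the second formula holds on the whole lattice $\ZZ^d$. The
finite vector $J_l^HAv$ is its restriction to $\Lambda_l$, and so has no larger
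norm. It follows that $A_l$ is again Toeplitz or circulant, with the symbol
\begin{equation}\label{eq:fl}
 f_l(y)=\sum_{G_lx=y}f(x)|\Phi_l(x)|^2 .
\end{equation}
From now on we fix $\omega_*\in(0,1]$ and $\nu\ge1$, and we assume
\begin{equation}\label{eq:smoother}
 \omega_*\le\omega_l\|f_l\|_\infty\le2-\omega_*,\qquad
 1\le\nu_\pre+\nu_\post\le\nu .
\end{equation}
Unless otherwise stated, $C$ denotes constants that depend only on
$d,r,m,\kappa,\bar g$ and on the constants named in the hypotheses. They never
depend on the size, on the level, or on the position of the points $x_j$.

\subsection{Choice of the size reductions}

Let $\cM_g=\{\xi\in Q:g\xi=0,\ \xi\ne0\}$, so that the $g$-mirror points of $x$
are the points of $x+\cM_g$. We have
\begin{equation}\label{eq:gx}
 |gx|=g\min\{|x|,\dist(x,\cM_g)\}.
\end{equation}
The images of the points of $X$ at level $l$ are $y_{l,j}=G_lx_j$.

\begin{definition}
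The sequence $(g_l)$ \emph{separates} $X$ with constant $\eta>0$ if
\begin{equation}\label{eq:sep}
 |y_{l,j}-y_{l,j'}-\xi|\ge\eta\qquad\text{for all $l,j,j'$ and all }\xi\in\cM_{g_l}.
\end{equation}
A finite set $\cG$ of integers $g\ge2$ is \emph{$r$-admissible} if, for every set
of at most $r-1$ primes, some $g\in\cG$ is divisible by none of them.
\end{definition}

Any $r$ pairwise coprime integers $g\ge2$ form an $r$-admissible set. A set is
$2$-admissible exactly when its greatest common divisor is one.

\begin{lemma}\label{lem:choice}
Let $\cG$ be $r$-admissible, with least common multiple $\Gamma$. Every set $X$
of at most $r$ points is separated, with constant $\eta=2\pi/(r\Gamma)$, by a
sequence $(g_l)$ with values in $\cG$.
\end{lemma}

\begin{proof}
We choose the $g_l$ one after another. Given at most $r$ points $y_j$, we must
find $g\in\cG$ with $|y_j-y_{j'}-\xi|\ge\eta$ for all $j,j'$ and $\xi\in\cM_g$.
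Suppose that there is none. Then for each $g\in\cG$ there are $j,j'$ and
$\xi_g\in\cM_g$ with $|y_j-y_{j'}-\xi_g|<\eta$. Regard these pairs $(j,j')$ as
the edges of a multigraph, and choose a spanning forest. Define points $\tau_j$
by putting $\tau_j=0$ at one vertex of each tree, and $\tau_j-\tau_{j'}=\xi_g$
along the edges of the forest. Then $\Gamma\tau_j=0$.

Any other edge closes a cycle with at most $r$ edges, possibly a loop. The
differences of the $y_j$ cancel along this cycle, so
$|\tau_j-\tau_{j'}-\xi_g|<r\eta=2\pi/\Gamma$. This point is annihilated by
$\Gamma$, hence it is zero. Thus every $\xi_g$ is a difference of two of the
$\tau_j$.

The $\tau_j$ lie in a finite abelian group, which is the direct sum of its
$p$-primary components. Start with all the $\tau_j$ in one class. As long as some
class contains two distinct points, pick a prime $p$ for which their
$p$-components differ, and split all classes according to the $p$-component. The
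number of classes increases each time, so at most $r-1$ primes are picked. At the
end, each nonzero difference $\xi_g$ has a nonzero $p$-component for one of these
primes. Since $g\xi_g=0$, this prime divides $g$. This contradicts the
admissibility of $\cG$.
\end{proof}

Assume \eqref{eq:sep}. Let $Y_l=\{y_{l,j}\}_j$, $D_l(z)=\dist(z,Y_l)$ and
$D'_l(z)=\dist(z,Y_l+\cM_{g_l})$. For $\xi\in\cM_{g_l}$ we have
\begin{equation}\label{eq:D1}
 D_l+D_l'\ge\eta,\qquad D_l'(z+\xi)\le D_l(z),\qquad D_l(G_lx)\le G_l\rho(x).
\end{equation}
By \eqref{eq:gx}, and by induction on $l$ for the second relation,
\begin{equation}\label{eq:D2}
 D_{l+1}(g_lz)=g_l\min\{D_l(z),D_l'(z)\},\qquad
 |y_{l,j}-y_{l,j'}|\ge\min\{G_l|x_j-x_{j'}|,\eta\}.
\end{equation}

\subsection{Choice of the projectors}

Let $\lambda_{l,j}=F(x_j,1/G_l)$. By Lemma~\ref{lem:doubling}(a),
\begin{equation}\label{eq:lambda}
 C^{-1}\le\lambda_{0,j}\le1,\qquad
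 \lambda_{l+1,j}\le\lambda_{l,j}\le C\lambda_{l+1,j}.
\end{equation}

\noindent\textbf{MGM conditions.}
\emph{Let $f\in\cF(r,m,\kappa)$, let $(g_l)$ separate $X$ with constant $\eta$,
and let the $p_l$ have degree at most $q$. There are $K\ge1$ and an integer
$\beta>m/2$ such that, for all $l,j$, all $x,z\in Q$ and all $\xi\in\cM_{g_l}$,}
\begin{align}
 &|p_l(z+\xi)|\le KD_l(z)^\beta,\label{eq:M1}\\
 &K^{-1}\le\lambda_{l,j}|\Phi_l(x_j)|^2\le K,\label{eq:M2}\\
 &f(x)|\Phi_l(x)|^2\le K(1+G_l\rho(x))^{-d-1}.\label{eq:M3}
\end{align}

Condition \eqref{eq:M1} is the familiar vanishing at the mirror points. Condition
\eqref{eq:M2} balances the zeros against each other, so that a single Richardson
parameter serves all of them. Condition \eqref{eq:M3} limits the energy of the
coarse basis functions away from the zeros.

The following lemma will be used twice: to construct the $p_l$, and to construct
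dual projectors in the convergence proof. Its constants do not involve the
mutual distances of the $x_j$.

\begin{lemma}\label{lem:loc}
Let $(g_l)$ separate $X$ with constant $\eta$, and let $B,K_0\ge1$. Let $w_l$ be
trigonometric polynomials of degree at most $q_0$ with $\|w_l\|_\infty\le K_0$
and $B^{-1}\le|w_l(y_{l,j})|\le B$. Let $b\ge d+2+\log_2B$ be an integer. Then
there are trigonometric polynomials $0\le t_l\le1$, of degree at most $C$, with
\begin{equation}\label{eq:t}
 1-t_l(z)\le CD_l(z)^b,\qquad t_l(z+\xi)\le CD_l(z)^b\quad(\xi\in\cM_{g_l}),
\end{equation}
such that the products $W_l(x)=\prod_{k<l}(t_kw_k)(G_kx)$ have the following
property. Given $l$, $x$ and a point $x_j\in X$ nearest to $x$, there is $k\le l$
with $G_k\rho(x)\le\pi$ such that either $k=l$ or $G_k\rho(x)>\eta/2$, and
\begin{equation}\label{eq:W}
 |W_l(x)|\le C\,|W_k(x_j)|\,(1+G_l\rho(x))^{-d-1}.
\end{equation}
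\end{lemma}

\begin{proof}
We first fix the level and omit its index. By Bernstein's inequality there is
$\epsilon\in(0,\eta/2]$, depending only on the data, such that $|w|\le2B$ where
$D\le\epsilon$. Choose $M$, depending only on $d,r,\epsilon$, so that
\[
 U(z)=\prod_{y\in Y}\bigl(1-(1-\sigma(z-y))^M\bigr)\ge\tfrac34
 \qquad\text{where }D(z)\ge\epsilon .
\]
We have $0\le U\le1$, $U=0$ on $Y$, and $U\ge3/4$ on $Y'=Y+\cM_g$. Hence
\[
 s(z)=\prod_{y'\in Y'}\bigl(1-U(z)/U(y')\bigr)^2
\]
satisfies $0\le s\le1$, $s=1$ on $Y$, $s=0$ on $Y'$, and $s\le1/9$ where
$D\ge\epsilon$. Its degree is bounded, so $1-s\le C_0D$ and $s\le C_0D'$. Put
\[
 t=\bigl(1-(1-s)^b\bigr)^{M'},\qquad M'\ge b .
\]
Then $1-t\le M'(C_0D)^b$ and $t\le(bC_0D')^b$, which gives \eqref{eq:t} by
\eqref{eq:D1}. Where $D\ge\epsilon$ we also have
$t\le(bC_0D')^b(1-(8/9)^b)^{M'-b}$. We fix $M'$ so large that this yields
$K_0t\le(D'/\pi)^b$ there. We claim that
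\[
 |tw|\,D^b\le2B\min\{D,D'\}^b\qquad\text{on }Q .
\]
Indeed, where $D\le\epsilon$ we have $D\le D'$ and $|tw|\le2B$. Elsewhere we have
both $|tw|\le1$ and $|tw|D^b\le(D')^b$. Since $2Bg^{-b}\le g^{-d-1}$, the claim
and \eqref{eq:D2} give, for every level $k$,
\begin{equation}\label{eq:lyap}
 |(t_kw_k)(z)|\,D_k(z)^b\le g_k^{-d-1}D_{k+1}(g_kz)^b .
\end{equation}

Now fix $x$. If $\rho(x)=0$, take $k=l$. Otherwise let $k_0$ be the first index
with $G_{k_0}\rho(x)>\eta/2$. Since $D_k\le\eta/2$ implies $D_k\le D'_k$,
induction with \eqref{eq:D2} shows that
\[
 D_k(G_kx)=G_k\rho(x)\qquad\text{for }k\le k_0 .
\]
In particular these numbers are at most $\pi$. Bernstein's inequality and
$|(t_kw_k)(y_{k,j})|\ge1/B$ give
$|(t_kw_k)(G_kx)|\le|(t_kw_k)(y_{k,j})|(1+CG_k\rho(x))$. As
$\sum_{k<k_0}G_k\rho(x)\le\eta$, we get $|W_k(x)|\le C|W_k(x_j)|$ for $k\le k_0$.
If $l\le k_0$, this is \eqref{eq:W} with $k=l$. If $l>k_0$, repeated use of
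\eqref{eq:lyap} gives
\[
 (\eta/2)^b\prod_{k=k_0}^{l-1}|(t_kw_k)(G_kx)|\le\pi^b(G_{k_0}/G_l)^{d+1}.
\]
Here $G_{k_0}/G_l\le\pi/(G_l\rho(x))\le C/(1+G_l\rho(x))$, so \eqref{eq:W} holds
with $k=k_0$.
\end{proof}

\begin{proposition}\label{prop:exist}
Let $f\in\cF(r,m,\kappa)$ and let $(g_l)$ separate $X$ with constant $\eta$. Then
there are real-valued trigonometric polynomials $p_l$ satisfying the MGM
conditions, with $q,K,\beta$ depending only on $d,r,m,\kappa,\bar g,\eta$.
\end{proposition}

\begin{proof}
Let $\sim_l$ be the equivalence relation on the indices generated by
$|x_j-x_{j'}|\le1/G_l$. The classes of $\sim_{l+1}$ refine those of $\sim_l$. Put
$\bar\lambda_{l,j}=\max_{j'\sim_lj}\lambda_{l,j'}$. Equivalent points are within
$(r-1)/G_l$ of each other, so Lemma~\ref{lem:doubling}(a) gives
$\lambda_{l,j}\le\bar\lambda_{l,j}\le C\lambda_{l,j}$. By \eqref{eq:lambda}, the
numbers
\[
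 c_{l,j}=(\bar\lambda_{l,j}/\bar\lambda_{l+1,j})^{1/2}
\]
lie in $[1,B]$, with $B=B(r,m,\kappa,\bar g)$. They take a constant value
$c_{l,\mathcal A}$ on each class $\mathcal A$ of $\sim_{l+1}$. If $j$ and $j'$
are in different classes of $\sim_{l+1}$, then
$|y_{l,j}-y_{l,j'}|\ge\min\{1/\bar g,\eta\}$ by \eqref{eq:D2}. Hence
\[
 w_l(z)=\sum_{\mathcal A}c_{l,\mathcal A}\prod_{j'\notin\mathcal A}
 \Bigl(1-\prod_{j\in\mathcal A}\frac{\sigma(z-y_{l,j})}{\sigma(y_{l,j'}-y_{l,j})}\Bigr)
\]
is uniformly bounded, has degree at most $r^2$, and satisfies
$w_l(y_{l,j})=c_{l,j}$.

Apply Lemma~\ref{lem:loc} with $b>m/2$, and set $p_l=t_lw_l$. Then \eqref{eq:M1}
holds with $\beta=b$. Next,
$\Phi_l(x_j)^2=\bar\lambda_{0,j}/\bar\lambda_{l,j}$, which gives \eqref{eq:M2}.
Finally, let $k$ be as in \eqref{eq:W}. Then
$f(x)\le F(x_j,\pi/G_k)\le C\lambda_{k,j}$ and
$|\Phi_k(x_j)|^2\le C/\lambda_{k,j}$. Thus
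$f(x)|\Phi_l(x)|^2\le C(1+G_l\rho(x))^{-2d-2}$, and \eqref{eq:M3} follows.
\end{proof}

\section{Proof of convergence}\label{sec:proof}

\subsection{Convergence under the MGM conditions}

\begin{theorem}\label{th:conv}
Assume the MGM conditions and \eqref{eq:smoother}. Let $A=T_{\Lambda_0}(f)$ with
any box $\Lambda_0$, or $A=C_n(f)$ with $G_L$ dividing every $n_i$. Then
$\|\MGM\|_A\le\varrho$ for all $L\ge1$ and $\theta\ge1$, where $\varrho<1$
depends only on $d,r,m,\kappa,\bar g,\eta,q,K,\beta,\omega_*,\nu$.
\end{theorem}

\begin{proof}
We verify the hypotheses of Theorem~\ref{th:crit}. The points of a fibre form a
grid of spacing $2\pi/G$, and $X$ has at most $r$ points. Therefore
\begin{equation}\label{eq:sum}
 \sum_{Gx=y}(1+G\rho(x))^{-d-1/2}\le C\qquad\text{for all $G$ and $y$.}
\end{equation}
Condition \eqref{eq:M1} gives $\|p_l\|_\infty\le K\pi^\beta$. Since
$p_l(y_{l,j})=\Phi_{l+1}(x_j)/\Phi_l(x_j)$, relations \eqref{eq:M2} and
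\eqref{eq:lambda} give a constant $B\geq1$ with $B^{-1}\le|p_l(y_{l,j})|\le B$.

\medskip\noindent\emph{Step 1: the coarse symbols.}
By \eqref{eq:fl}, \eqref{eq:M3} and \eqref{eq:sum}, $\|f_l\|_\infty\le C$. For a
lower bound, let $0<\tau\le1$. Lemma~\ref{lem:doubling}(a) provides $x'$ with
$|x'-x_j|\le\tau/G_l$ and $f(x')\ge\tau^m\lambda_{l,j}/C$. By Bernstein's
inequality, if $\tau$ is a sufficiently small constant, then
\[
 |\Phi_l(x')|\ge|\Phi_l(x_j)|\prod_{k<l}(1-C\tau G_k/G_l)\ge\tfrac12|\Phi_l(x_j)| .
\]
Hence $\|f_l\|_\infty\ge f(x')|\Phi_l(x')|^2\ge1/C$ by \eqref{eq:M2}. So the
$\omega_l$ are bounded above and below, as required.

\medskip\noindent\emph{Step 2: dual projectors.}
Fix an integer $b\ge\max\{2\beta,d+2+\log_2B\}$ and define
\[
 w_l=\frac1{p_l}\Bigl[1-\prod_j\Bigl(1-\frac{p_l}{p_l(y_{l,j})}\Bigr)^b\Bigr].
\]
This is a polynomial in $p_l$ with bounded degree and bounded coefficients, and
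$w_l(y_{l,j})=1/p_l(y_{l,j})$. Take $t_l$ from Lemma~\ref{lem:loc}. Set
$\tilde p_l=t_lw_l$ and $\tilde\Phi_l(x)=\prod_{k<l}\tilde p_k(G_kx)$, and let
$\tilde q\ge q$ be a bound for the degrees of the $\tilde p_l$. We have
$1-p_l\tilde p_l=(1-t_l)+t_l\prod_j(1-p_l/p_l(y_{l,j}))^b$. Hence
\begin{equation}\label{eq:dual}
 |1-p_l(z)\tilde p_l(z)|\le CD_l(z)^{2\beta},\qquad
 |\tilde p_l(z+\xi)|\le CD_l(z)^{2\beta}\quad(\xi\in\cM_{g_l}).
\end{equation}
Also $|\tilde\Phi_k(x_j)|^2=|\Phi_k(x_j)|^{-2}\le K\lambda_{k,j}$. We combine this
with \eqref{eq:W} and Lemma~\ref{lem:doubling}(b), recalling that $k=l$ or
$G_k\rho(x)>\eta/2$. For $x\notin X$ the result is
\begin{equation}\label{eq:dualdecay}
 |\tilde\Phi_l(x)|^2\le Cf(x)\Bigl(1+\frac1{G_l\rho(x)}\Bigr)^m
 (1+G_l\rho(x))^{-2d-2}.
\end{equation}

\medskip\noindent\emph{Step 3: a square function.}
Given $u=u_0$, define $u_1,\dots,u_L$ by
\[
 \hat u_{l+1}(y)=g_l^{-d/2}\sum_{g_lz=y}\tilde p_l(z)\hat u_l(z),
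 \quad\text{so that}\quad
 \hat u_l(y)=G_l^{-d/2}\sum_{G_lx=y}\tilde\Phi_l(x)\hat u(x).
\]
Each step is a convolution followed by downsampling. In the Toeplitz case it is
performed on all of $\ZZ^d$, without truncation. Put
$\cE_l=\int D_l^{2\beta}|\hat u_l|^2$. Only fibres disjoint from $X$ contribute
to $\cE_l$. The Cauchy--Schwarz inequality and \eqref{eq:sum} give
\[
 |\hat u_l(y)|^2\le CG_l^{-d}\sum_{G_lx=y}(1+G_l\rho(x))^{d+1/2}
 |\tilde\Phi_l(x)|^2|\hat u(x)|^2 .
\]
Using $D_l(G_lx)\le\min\{\pi,G_l\rho(x)\}$, \eqref{eq:dualdecay} and
\eqref{eq:fibre}, we find
\[
 \cE_l\le C\int_{x\notin X}\min\{(G_l\rho)^{2\beta-m},(G_l\rho)^{-1}\}\,f|\hat u|^2 .
\]
Since $2\beta>m$ and $G_{l+1}\ge2G_l$, summation over $l$ yields
\begin{equation}\label{eq:square}
 \sum_{l\le L}\cE_l\le C\|u\|_A^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the splitting without boundary.}
Let $v_l^\circ=u_l-P_lu_{l+1}$. Then
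\[
 \hat v_l^\circ(z)=\sum_{z':\,g_lz'=g_lz}
 \bigl(\delta_{z,z'}-p_l(z)\tilde p_l(z')\bigr)\hat u_l(z').
\]
Each coefficient in this sum is bounded by $CD_l(z)^\beta D_l(z')^\beta$. For
$z'=z$ this is \eqref{eq:dual}. For $z'\ne z$, \eqref{eq:M1} and \eqref{eq:dual}
give the bound $C\min\{D_l(z')^\beta,D_l(z)^{2\beta}\}$. This suffices, because
one of $D_l(z)$, $D_l(z')$ is at least $\eta/2$ by \eqref{eq:D1}.

For $G\ge1$ introduce the norm
\[
 \|v\|_{l,G}^2=\int(1+GD_l)^{-1/2}|\hat v|^2 .
\]
Since $D_l^{2\beta}(1+GD_l)^{-1/2}\le CG^{-1/2}$, we obtain
\begin{equation}\label{eq:interior}
 \|v_l^\circ\|_{l,G}^2\le CG^{-1/2}\cE_l .
\end{equation}
In the circulant case we take $v_l=v_l^\circ$. Then
$u=\sum_{l<L}J_lv_l+J_Lu_L$.

\medskip\noindent\emph{Step 5: the boundary in the Toeplitz case.}
Let $\chi_l$ be the indicator function of $\Lambda_l$, and $e_l'=(1-\chi_l)u_l$.
We take
\[
 v_l=\chi_lu_l-P_l(\chi_{l+1}u_{l+1})=v_l^\circ-e'_l+P_le'_{l+1}.
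\]
Then $v_l$ is supported in $\Lambda_l$, and
$u=\sum_{l<L}J_lv_l+J_L(\chi_Lu_L)$.

Write $\Lambda_0=\ZZ^d\cap\prod_i[\alpha_i^-,\alpha_i^+]$. We use
$G_0+\dots+G_{l-1}\le G_l$ twice. First, $u_l(\mu)=0$ unless
$\alpha_i^--\tilde qG_l\le G_l\mu_i\le\alpha_i^++\tilde qG_l$ for all $i$.
Second, $\mu\in\Lambda_l$ if
$\alpha_i^-+\tilde qG_l\le G_l\mu_i\le\alpha_i^+-\tilde qG_l$ for all $i$. Thus
$e'_l$ is supported in the union of the $2d$ slabs
\[
 \Sigma_i^\pm=\{\mu:\ |G_l\mu_i-\alpha_i^\pm|\le\tilde qG_l\}.
\]
Each slab has at most $2\tilde q+1$ layers, and $u_l$ vanishes on its outer side.

Consider $\Sigma_i^-$, and let
$\Delta(z)=\prod_j\bigl(1-e^{\ii(z-y_{l,j})_i}\bigr)^\beta$. Since
$|\Delta|\le CD_l^\beta$, the sequence with Fourier series $\Delta\hat u_l$ has
squared norm at most $C\cE_l$. This sequence has the form
\[
 u_l(\mu)+\sum_{k=1}^{r\beta}\gamma_k\,u_l(\mu-ke_i),\qquad|\gamma_k|\le2^{r\beta},
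\]
where $e_i$ is the $i$-th unit vector. As $u_l$ vanishes below the slab, forward
substitution through its layers gives
$\sum_{\mu\in\Sigma_i^-}|u_l(\mu)|^2\le C\cE_l$. For $\Sigma_i^+$ we use
$\overline\Delta$ and backward substitution. The operator $P_l$ is bounded and
banded. So $v_l-v_l^\circ$ is a sum of at most $4d$ vectors $v$, each supported
in at most $C$ layers normal to some $e_i$, with
$\|v\|_2^2\le C(\cE_l+\cE_{l+1})$.

For such a vector and for fixed $z_i$, the integral of $|\hat v|^2$ over the
other variables is at most $C\|v\|_2^2$, by the Cauchy--Schwarz inequality over
the layers. Moreover $D_l(z)\ge\min_j|(z-y_{l,j})_i|$ and
$\int_{-\pi}^\pi(1+G|t|)^{-1/2}dt\le CG^{-1/2}$. Hence
$\|v\|_{l,G}^2\le CG^{-1/2}\|v\|_2^2$. Together with \eqref{eq:interior}, this
shows that in both the Toeplitz and the circulant case
\begin{equation}\label{eq:detail}
 \|v_l\|_{l,G}^2\le CG^{-1/2}(\cE_l+\cE_{l+1})\qquad\text{for all }G\ge1 .
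\end{equation}

\medskip\noindent\emph{Step 6: interaction between levels.}
By \eqref{eq:M3} and \eqref{eq:sum}, the sum of
$f|\Phi_k|^2(1+G_k\rho)^{1/2}$ over a fibre of $G_k$ is bounded. Applying the
Cauchy--Schwarz inequality in \eqref{eq:J}, we get
\[
 \|J_k^HAv\|_2^2\le C\int(1+G_k\rho)^{-1/2}f|\hat v|^2 .
\]
Take $v=J_lv_l$ with $l\le k$, and put $G=G_k/G_l\ge2^{k-l}$. By \eqref{eq:D1},
$G_k\rho(x)\ge GD_l(G_lx)$. Thus \eqref{eq:fibre}, \eqref{eq:fl}, Step~1 and
\eqref{eq:detail} give
\[
 \|J_k^HAJ_lv_l\|_2^2\le C\int(1+GD_l)^{-1/2}f_l|\hat v_l|^2
 \le C\,2^{-(k-l)/2}(\cE_l+\cE_{l+1}).
\]
The case $G=1$ of \eqref{eq:detail} gives
$\|v_l\|_2^2\le C(\cE_l+\cE_{l+1})$. In view of \eqref{eq:square}, conditions
\eqref{eq:crit} hold with $\varepsilon_l^2=C(\cE_l+\cE_{l+1})$ and
$\zeta=2^{-1/4}$.
\end{proof}

\subsection{Multigrid optimality}

We can now state the main result.

\begin{theorem}\label{th:main}
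Let $\cG$ be $r$-admissible, for instance the set of the first $r$ primes. There
are $q$ and $\varrho<1$, depending only on $\cG,d,r,m,\kappa,\omega_*,\nu$, with
the following property. For every $f\in\cF(r,m,\kappa)$ there are reductions
$g_l\in\cG$ and trigonometric polynomials $p_l$ of degree at most $q$, all
independent of the size, such that the multigrid method with the smoother
\eqref{eq:smoother} satisfies
\[
 \|\MGM\|_A\le\varrho\qquad\text{for all }L\ge1,\ \theta\ge1 .
\]
This holds for $A=T_{\Lambda_0}(f)$ with any box $\Lambda_0$, and for $A=C_n(f)$
whenever $G_L$ divides every $n_i$.
\end{theorem}

\begin{proof}
Choose $(g_l)$ by Lemma~\ref{lem:choice} and $(p_l)$ by
Proposition~\ref{prop:exist}. Then apply Theorem~\ref{th:conv}.
\end{proof}

It remains to count the work. We may assume $q\ge\bar g$. Then the number of
unknowns drops at least by the factor $g_l^d$ at level $l$. In the Toeplitz case
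we continue until $\Lambda_L$ is empty, so that no exact solve is needed. In the
circulant case we consider sizes for which the coarsest problem has bounded
order. If $f$ is a trigonometric polynomial, then
$\deg f_{l+1}\le(\deg f_l+2q)/2$, so all the $A_l$ have bounded bandwidth. For
$N$ unknowns, one cycle then costs $O(N)$ operations whenever
$\theta<(\min\cG)^d$. This always includes the V-cycle. For dense matrices the
FFT gives $O(N\log N)$. The construction uses the set $X$ and the numbers
$\lambda_{l,j}$, which we regard as known. By \eqref{eq:poly} we obtain, in
particular, the following statement.

\begin{corollary}\label{cor:degree}
Let $d=1$ and $c\ge1$, and take one smoothing step with
$\omega_l=1/\|f_l\|_\infty$. There are $\varrho_c<1$ and $C_c$ with the following
property. Every Toeplitz matrix, of any order $n$, generated by a nonzero
nonnegative trigonometric polynomial of degree at most $c$ has a V-cycle with
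reductions among the first $c$ primes, with $\|\MGM\|_A\le\varrho_c$, and with at
most $C_cn$ operations per cycle.
\end{corollary}

\subsection{Pathologies that no banded projector can eliminate}

We now show that the hypotheses on the reductions are necessary. In the next
theorem the projectors are subject only to a bound on their degree.

\begin{theorem}\label{th:lower}
Let $f\ge0$ be a nonzero trigonometric polynomial with $f(x_1)=f(x_2)=0$ and
$\delta=x_2-x_1\ne0$. Let $g_k\ge2$ be any integers, and let $p_k$ be any nonzero
trigonometric polynomials of degree at most $q$, all independent of the size.
Assume \eqref{eq:smoother}. Then, for every $l\ge1$ and $\theta\ge1$,
\[
 \liminf\|\MGM\|_A\ge1-C\theta^l\,|G_l\delta| .
\]
The limit is taken over Toeplitz or circulant problems with $L\ge l$, as
$\min_in_i\to\infty$. The constant $C$ depends only on
$d,\deg f,q,\nu$ and $|\delta|$.
\end{theorem}

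\begin{proof}
We may assume $|G_l\delta|<|\delta|$, since otherwise $C\ge1/|\delta|$ makes the
claim trivial. By \eqref{eq:gx} there is then $\xi\ne0$ with $G_l\xi=0$ and
$|\delta-\xi|=|G_l\delta|/G_l$. Fix $\epsilon>|G_l\delta|$. Choose an open cube
$U$, of side less than $2\pi/G_l$ and within distance $\epsilon/G_l$ of $x_1$, on
which $f\Phi_l$ does not vanish. Define $v$ by
\[
 \hat v(x)=(f\overline{\Phi_l})(x+\xi),\qquad
 \hat v(x+\xi)=-(f\overline{\Phi_l})(x)\qquad(x\in U),
\]
and $\hat v=0$ elsewhere. Since $f(\cdot+\xi)$ is a nonzero polynomial, we may
shrink $U$ so that it does not vanish there either. Then $\|v\|_A>0$. In the
circulant case we use here that the grid meets $U$ for large sizes and is
invariant under the shift by $\xi$. In the Toeplitz case we work for the moment
on $\ell^2(\ZZ^d)$. By \eqref{eq:J}, $J_l^HAv=0$.

For $k<l$, the polynomial $\psi_k=f|\Phi_k|^2$ has degree at most
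$(\deg f+2q)G_k$. It satisfies $0\le\psi_k\le\|f_k\|_\infty$, and it vanishes at
$x_1$ and $x_2$ together with its gradient. The support of $\hat v$ is within
$2\epsilon/G_l$ of these two points. So Bernstein's inequality for the second
derivatives gives $\psi_k\le C(\epsilon G_k/G_l)^2\|f_k\|_\infty$ on this
support. Every fibre of $G_k$ meets the support in at most two points. Hence
\eqref{eq:J} yields
\[
 \|J_k^HAv\|_2\le C\epsilon\,(G_k/G_l)\,\|f_k\|_\infty^{1/2}\|v\|_A .
\]
For every $w$ we have $\|w-S_kw\|_A\le2\|f_k\|_\infty^{-1/2}\|J_k^HAw\|_2$. Thus
$S_k$ moves $v$ by at most $C\epsilon(G_k/G_l)\|v\|_A$.

Group together the operations performed on levels $l,\dots,L$. Then $\MGM$ is a
product of at most $\nu\theta^k$ factors $S_k$ for each $k<l$, and of
$\theta^{l-1}$ contractions which fix every vector $A$-orthogonal to the range of
$J_l$. For contractions $E_1,E_2,\dots$, telescoping gives
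$\|v-E_1E_2\cdots v\|_A\le\sum_k\|v-E_kv\|_A$. Therefore
\[
 \|v-\MGM\,v\|_A\le C\theta^l\epsilon\,\|v\|_A .
\]
Letting $\epsilon$ decrease to $|G_l\delta|$ proves the circulant case.

In the Toeplitz case take a finitely supported $v'$ with
$\|v-v'\|_A\le\epsilon'\|v\|_A$. If the box is large, we can translate both
vectors by an element of $G_l\ZZ^d$ so that $v'$ is supported in $\Lambda_0$.
This does not affect the estimates above. We have
$\|J_k^HA(v-v')\|_2\le\|f_k\|_\infty^{1/2}\epsilon'\|v\|_A$. Moreover the
$A$-orthogonal projection of $v'$ onto the range of the finite matrix $J_l$ has
norm at most $\epsilon'\|v\|_A$. So each factor moves $v'$ by at most the
previous bound plus $2\epsilon'\|v\|_A$. The number of factors does not depend on
the size. We let $\epsilon'\to0$ and conclude as before.
\end{proof}

In the following corollary, a method \emph{fails} if $\|\MGM\|_A\to1$, as the
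sizes grow, for every choice of projectors as in Theorem~\ref{th:lower}. In (b)
and (c) the number of levels also tends to infinity.

\begin{corollary}\label{cor:sharp}
\begin{itemize}
\item[(a)] If the nonempty finite set $\cG$ is not $r$-admissible, there is a
trigonometric polynomial $f\in\cF(r,2r,\kappa)$, for some $\kappa$, for which
every method with $g_0\in\cG$ fails. This includes the two-grid method. In
particular, the smallest possible value of $\max\cG$ in Theorem~\ref{th:main} is
the $r$-th prime.
\item[(b)] Let $f\in\cF(r,m,\kappa)$ be a trigonometric polynomial whose zero set
is $X$, and let $(g_l)$ be bounded. If
$\inf_l|G_l(x_j-x_{j'})|>0$ for all $j\ne j'$, then some projectors of bounded
degree give a uniformly convergent V-cycle. Otherwise the V-cycle fails.
\item[(c)] Let $d=1$ and $f_\alpha(x)=(\cos x-\cos\alpha)^2$, $0<\alpha<\pi$. For
any prescribed sequence $(g_l)$, the V-cycle fails for almost every $\alpha$. If
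$g_l=g$ is constant and $\alpha=\pi\sum_{k\ge1}g^{-k!}$, then the method fails
for every fixed $\theta$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Let $\mathcal P$ be a set of at most $r-1$ primes containing a divisor of
every element of $\cG$. Take
$f(x)=\sigma(x)\prod_{p\in\mathcal P}\sigma(x-2\pi e_1/p)$, which is comparable
to a function \eqref{eq:model}. For each $g_0\in\cG$, two of its zeros have a
difference $\delta$ with $g_0\delta=0$. Apply Theorem~\ref{th:lower} with $l=1$.
A set whose elements are all smaller than the $r$-th prime is not $r$-admissible,
while the set of the first $r$ primes is.

(b) By \eqref{eq:gx}, for $j\ne j'$ the left side of \eqref{eq:sep} is at least
$|G_{l+1}(x_j-x_{j'})|/\bar g$. For $j=j'$ it is at least $2\pi/\bar g$. So if
the infima are positive, Proposition~\ref{prop:exist} and Theorem~\ref{th:conv}
apply. If one of them is zero, use Theorem~\ref{th:lower} with $\theta=1$.

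(c) Here $\delta=2\alpha$. By Weyl's theorem \cite{Weyl}, if the $G_l$ are
distinct integers, then $(G_l\delta)$ is equidistributed modulo $2\pi$ for almost
every $\delta$. Hence $\inf_l|G_l\delta|=0$ for almost every $\alpha$. For the
particular $\alpha$ and for $l=k!$ we have $|g^l\delta|\le4\pi g^{-kl}$. Thus
$\inf_l\theta^l|g^l\delta|=0$ for every $\theta$.
\end{proof}

In the last example $\alpha/\pi$ is irrational. The two zeros $\pm g^l\alpha$ are
therefore never mirror points, and the two-grid conditions of \cite{DSS} can be
satisfied at every level. Consequently the ``level independency'' used in
\cite[Section~5.2]{DSS} needs an additional hypothesis when there is more than
one zero.

\section{Examples}\label{sec:ex}

\subsection{Explicit projectors in the unilevel case}

If the constants are allowed to depend on $f$, then for $d=1$ the construction of
Proposition~\ref{prop:exist} can be replaced by a closed formula. The symbols
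below are masks of exponential B-splines (see, e.g., \cite{CCR}), with exponents
chosen so as to balance the zeros.

\begin{proposition}\label{prop:explicit}
Let $d=1$. Let $f$ be bounded above and below by positive multiples of
$\prod_{j=1}^r|x-x_j|^{2s_j}$, with distinct $x_j$ and integers $s_j\ge1$. Let
the bounded sequence $(g_l)$ separate $X$, and put
$\tau=1+\max_js_j-\min_js_j$. Then
\[
 p_l(z)=g_l^{-\tau}\prod_{j=1}^r
 \Bigl(\sum_{k=0}^{g_l-1}e^{\ii k(z-y_{l,j})}\Bigr)^{s_j+\tau}
\]
satisfies the MGM conditions, with constants depending on $f$, $\bar g$ and
$\eta$.
\end{proposition}

\begin{proof}
We write $\asymp$ for equality up to such constants. Where $x_j$ is the nearest
zero we have $f\asymp\rho^{2s_j}$. It follows that \eqref{eq:class} holds with
$m=2\max_js_j$, and that $\lambda_{l,j}\asymp G_l^{-2s_j}$. The $j$-th factor of
$p_l$ vanishes to order $s_j+\tau$ on $y_{l,j}+\cM_{g_l}$. This gives
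\eqref{eq:M1} with $\beta=1+\max_js_j$. The product defining $\Phi_l$ telescopes:
\[
 |\Phi_l(x)|=G_l^{-\tau}\prod_j
 \left|\frac{\sin(G_l(x-x_j)/2)}{\sin((x-x_j)/2)}\right|^{s_j+\tau}.
\]
At $x=x_j$ the factors with index $j'\ne j$ are $\asymp1$ by \eqref{eq:D2}. Hence
$|\Phi_l(x_j)|\asymp G_l^{s_j}$, which is \eqref{eq:M2}. If $x_j$ is the zero
nearest to $x$, those factors are bounded. Therefore
\[
 f|\Phi_l|^2\le C\rho^{2s_j}G_l^{-2\tau}\min\{G_l,\rho^{-1}\}^{2s_j+2\tau}
 \le C(1+G_l\rho)^{-2\tau},
\]
and \eqref{eq:M3} follows since $\tau\ge1$.
\end{proof}

\subsection{Symbols with two zeros}

The symbol $(2-2\cos x)(2+2\cos x)$ has $X=\{0,\pi\}$, which is separated by
$g_l=3$. Up to a constant and a unimodular monomial, which do not affect the
argument, Proposition~\ref{prop:explicit} gives the projector used for this
symbol in \cite{DSS}. In the Toeplitz experiments reported there, with a
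conjugate gradient post-smoother, the V-cycle iteration counts grow over the
sizes tested. Theorem~\ref{th:conv} shows that, with Richardson smoothing, the
contraction number stays bounded away from one.

For the pentadiagonal matrices generated by $f_\alpha=(\cos x-\cos\alpha)^2$, the
reductions can be chosen by a simple rule:
\[
 g_l=3\quad\text{if }|2G_l\alpha-\pi|<\pi/6,\qquad g_l=2\quad\text{otherwise.}
\]
This sequence separates $\{\pm\alpha\}$ with $\eta=\pi/6$. With the projectors of
Proposition~\ref{prop:exist}, the V-cycle has a contraction bound independent of
both $n$ and $\alpha$. By Corollary~\ref{cor:sharp}(c), every sequence of
reductions fixed in advance fails for almost all $\alpha$.

\section{Conclusions and future work}\label{sec:final}

For symbols with at most $r$ zeros which satisfy \eqref{eq:class}, the mirror
point pathology can be removed on all levels at once by adapting the size
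reduction to the zeros. The finite sets of reductions that achieve this, with
banded scalar projectors and Richardson smoothing, are exactly the $r$-admissible
ones. The resulting V-cycle is optimal for multilevel Toeplitz matrices of any
size and for circulant matrices of compatible size, with a rate that is uniform
over the class of symbols.

We have made no attempt to optimize the constants, and we report no numerical
experiments. It would be useful to find projectors of small degree which remain
uniform in the position of the zeros when $d>1$. Another open direction is the
treatment of anisotropic zeros, by means of different reductions in different
directions.

\end{document}
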